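\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Original Claim}
\newtcolorbox{finding}{colback=yellow!10,colframe=gray!30,boxrule=0.5pt,arc=2pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\Wd}{W_{\Delta,\downarrow}}
\newcommand{\Wu}{W_{\Delta,\uparrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\softplus}{softplus}

\title{Sparse Dimension Tuning of State Space Models:\\ A Correction and a Short Proof}
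\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Dimension Tuning adapts a deep State Space Model (SSM) by training a few channels and states, alongside low-rank (LoRA) updates of the projections. Its main guarantee \citep{galim} says that a frozen S4 or S6 model of width $D$ and depth $L$ can match any target of depth $L^\star<L$, using $\ceil{DL^\star/L}$ channels per layer and rank $\ceil{L/L^\star}$. We ask whether this has a simpler proof, and find that it is false as stated. For $L^\star\ge2$ and large $D$, a dimension count forces rank of order $DL^\star/L$, whatever the frozen model. We then give short proofs of two corrected statements. If the target is at most half as wide as the frozen model, then $\ceil{DL^\star/L}$ channels and the same rank suffice for both S4 and S6, and the proof is a single running sum. At equal width, a constant multiple of this budget suffices for S4. For S6 at equal width, some targets are out of reach at every depth once each layer prunes a channel.
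\end{abstract}

\section{Introduction}\label{sec:intro}

SSMs such as S4 \citep{s4} and the S6 module of Mamba \citep{mamba} process a sequence through many small recurrences, one per channel. This structure suggests fine-tuning only some of the channels. \citet{galim} develop the idea into Sparse Dimension Tuning and Pruning (SDT-P), which they pair with LoRA \citep{lora} on the linear projections. Their Theorem~1 asserts that this combination can turn any frozen model into any smaller target, provided that activations are linear. Its proof passes through a state-alignment lemma, an auxiliary tuning scheme, and separate one-layer and deep arguments for S4 and S6.

An attempt to shorten that proof raises three questions.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item \textit{Are the stated channel and rank budgets sufficient?}
\item \textit{Which budgets can be justified by one short argument for both S4 and S6?}
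\item \textit{What remains true when the frozen model is no wider than the target?}
\end{enumerate}
The first answer is no. \textbf{We therefore do not prove the theorem in its published form: we refute it and prove corrected versions.} Our contributions are as follows (see also Table~\ref{tab:summary}).
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Refuting the Stated Budgets.} The stated rank is too small for both S4 and S6, even if every SSM parameter is trained (Theorem~\ref{thm:lower}). Raising the rank alone does not rescue the pruning construction (Propositions~\ref{prop:s4} and~\ref{prop:s6}).
\item \textbf{A Short Proof for S4 and S6.} For a target of at most half the width, the original channel budget suffices once the rank is raised to the same value (Theorem~\ref{thm:wide}). For S6 we also retune the selection matrices that the channels share.
\item \textbf{An Equal-Width Guarantee for S4.} Without any spare width, a constant multiple of this budget suffices for S4 (Theorem~\ref{thm:equal}). The proof is Gaussian elimination.
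\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
\textbf{Statement} & \textbf{Module} & \textbf{Target width} & \textbf{Channels per layer} & \textbf{Rank}\\
\midrule
Original claim (false) & S4, S6 & $D$ & $\ceil{DL^\star/L}$ & $\ceil{L/L^\star}$\\
Theorem~\ref{thm:wide} & S4, S6 & $\le D/2$ & $\ceil{DL^\star/L}$ & $\ceil{DL^\star/L}$\\
Theorem~\ref{thm:equal} & S4 & $D$ & $\ceil{4DL^\star/L}$ & $\ceil{4DL^\star/L}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Claimed and proved budgets.} The original claim also trains the last projection in full, which neither corrected statement needs. In Theorem~\ref{thm:equal}, the factor $4$ becomes $2$ when $2L^\star$ divides $L$.}
\label{tab:summary}
\end{table}

\section{Related Works}\label{sec:related}

\paragraph{Expressive Power of Fine-Tuning.}
The closest work is \citet{galim}, whose setting we adopt, along with the idea of handling a few target channels in each frozen layer. We know of no other proof or correction of their theorem. Assigning a group of frozen layers to each target layer goes back to \citet{giannou} and \citet{zeng}. The latter show that rank $\ceil{D/\floor{L/L^\star}}$ suffices for generic fully connected networks, and observe that this nearly matches the parameter count of the target. Theorem~\ref{thm:lower} turns that kind of count into a lower bound for SSMs.

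\paragraph{Trading Width for Depth.}
Storing an input in some coordinates while summing the output in others is the register model of \citet{kidger}, which has precursors in \citet{lu} and \citet{hanin}. \citet{stier} gives an exact blockwise version for ReLU networks. Theorem~\ref{thm:wide} applies this known idea to the residual stream of an SSM. \citet{bao} compare depth and width in linear SSMs with scalar input and no frozen weights.

\paragraph{In-Place Linear Computation.}
\citet{burckel} factor any $n\times n$ matrix over a field into $2n-1$ matrices that each differ from the identity in one row. Theorem~\ref{thm:equal} uses a two-sweep factorization of this kind, taken by blocks of columns. We make the first sweep triangular so that it can also carry the SSM filters, and we prove the factorization directly.

\section{Preliminaries}\label{sec:prelim}

\subsection{State Space Models}

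A deep SSM of width $D$ is a composition of layers with linear activation. Each layer sends a sequence $X=(x_1,\dots,x_N)$ of tokens in $\R^D$ to
\begin{equation}\label{eq:layer}
y_t=W\cS_t(X)+\beta+u\odot x_t .
\end{equation}
Here $W\in\R^{D\times D}$ is the projection, $\beta\in\R^D$ is the bias, $u\in\R^D$ is the residual coefficient, and $\odot$ is the entrywise product. The module $\cS$ has $D$ channels. Channel $d$ has a state $h^{(d)}_t\in\R^H$, which starts at zero, and a diagonal state matrix.

\paragraph{S4.}
Channel $d$ computes
\[
h^{(d)}_t=\bar A^{(d)}h^{(d)}_{t-1}+\bar B^{(d)}x^{(d)}_t,\qquad \cS^{(d)}_t=C^{(d)}h^{(d)}_t .
\]
Following the analysis of \citet{galim}, we treat the discretized parameters $(\bar A,\bar B,C)$ as free real numbers. Apart from its bias, the layer multiplies the series $\sum_t x_tz^{t-1}$ by the \emph{transfer matrix}
\[
\diag(u)+WS(z),\qquad S(z)=\diag(s_1(z),\dots,s_D(z)),\qquad s_d(z)=\sum_{h=1}^H\frac{C^{(d)}_h\bar B^{(d)}_h}{1-\bar A^{(d)}_{hh}z}.
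\]
Composing layers multiplies their transfer matrices.

\paragraph{S6.}
Let $W_B,W_C\in\R^{H\times D}$, $\Wd\in\R^{D\times R}$, $\Wu\in\R^{R\times D}$ and $\beta_\Delta\in\R^D$. With step sizes $\Delta_t=\softplus(\Wd\Wu x_t+\beta_\Delta)$, channel $d$ computes
\[
h^{(d)}_t=\exp\big(\Delta^{(d)}_tA^{(d)}\big)h^{(d)}_{t-1}+\Delta^{(d)}_t(W_Bx_t)\,x^{(d)}_t,\qquad \cS^{(d)}_t=(W_Cx_t)^\top h^{(d)}_t .
\]
The parameters $A^{(d)}$, $\beta^{(d)}_\Delta$ and row $d$ of $\Wd$ belong to channel $d$. The \emph{selection matrices} $W_B,W_C,\Wu$ are shared by all channels. For S4 we put $R=0$.

\subsection{Sparse and Low-Rank Updates}

\paragraph{Problem Setting.}
The frozen model $f_0$ has width $D$, depth $L$, and $H$ states per channel. The target $f^\star$ has the same type and the same $R$, has $u=0$ in every layer, and has sizes $D^\star\le D$, $L^\star\le L$, $H^\star\le H$. A \emph{padding} is a matrix $J\in\R^{D\times D^\star}$ that places a vector in $D^\star$ consecutive coordinates and puts zeros elsewhere. A model $f$ \emph{represents} $f^\star$ on a set $\cX\subseteq\R^{D^\star}$ if there are paddings $J,J'$ with
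\[
f(JX)=J'f^\star(X)
\]
for all finite sequences $X$ of tokens from $\cX$. When $D^\star=D$, this just says $f(X)=f^\star(X)$.

\paragraph{Updates.}
A \emph{$(k,r)$-update} of $f_0$ does the following in each layer.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item \textbf{(Sparse Tuning)} It keeps at most $k$ channels active, tunes at most $H^\star$ states in each of them, and zeroes the other states. The remaining channels are \emph{pruned}, meaning that they output zero. In S6, it may also retune the selection matrices.
\item \textbf{(LoRA)} It changes $W$ by a matrix of rank at most $r$.
\item \textbf{(Residual and Bias)} It sets $u$ and $\beta$ freely.
\end{enumerate}
Pruning means $C^{(d)}=0$ in S4 and a mask on the channel output in S6. We use two immediate facts throughout. First, a layer with $k$ active channels uses only $k$ columns of $W$, and a rank-$k$ update can give those columns any values. Second, a layer with no active channel, $u=\one$ and $\beta=0$ is the identity, so surplus layers can be ignored.

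\begin{claim}[\citealp{galim}, Theorem~1]
Let $D^\star=D$, $L^\star<L$ and $H^\star<H$, and let $\cX$ be bounded. Any frozen model can be made to represent any target on $\cX$ by tuning at most $\ceil{DL^\star/L}$ channels per layer with at most $H^\star$ states each, changing the projections by rank at most $\ceil{L/L^\star}$, and freely tuning the residuals, the biases and the last projection.
\end{claim}

The published statement does not say whether unselected channels are pruned or left frozen. Its proof prunes them. Our refutation in Theorem~\ref{thm:lower} covers both readings.

\section{Limitations of the Original Guarantee}\label{sec:limits}

\subsection{The Rank Must Grow with the Width}

A target carries about $L^\star D^2$ independent parameters. For fixed depth, state size and rank, the permitted updates supply only $D^2+O(D)$. The next theorem makes this comparison rigorous.

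\begin{theorem}[Necessary Rank]\label{thm:lower}
Fix any frozen S4 or S6 model, and let $3\le D^\star\le D$. Allow arbitrary changes to all SSM parameters, residuals and biases, and to the last projection. Allow any pruning, and changes of rank at most $r$ to the other projections. If every target of width $D^\star$ and depth $L^\star$ with $H^\star=1$ can then be represented on $[-1,1]^{D^\star}$, then
\begin{equation}\label{eq:count}
L^\star(D^\star-1)(D^\star-2)\le D^2+LD\,(2r+3H+2R+3).
\end{equation}
\end{theorem}

The proof is in Sec.~\ref{app:lower}. Take $D=D^\star=128$, $L=4$, $L^\star=2$, $H=2$ and $R\le1$. The claimed rank is $r=2$. The left side of \eqref{eq:count} is $32004$, while the right side is at most $24064$.

\begin{finding}
\textbf{Finding:} \textit{The original claim is false for both S4 and S6. At these sizes it fails for every frozen model.}
\end{finding}

More generally, put $c=(3H+2R+6)/2$. Rearranging \eqref{eq:count} gives
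\begin{equation}\label{eq:order}
r\ge\frac{(L^\star-1)D}{2L}-c\quad\text{if }D^\star=D,\qquad\qquad
r\ge\frac{(L^\star-4)D}{8L}-c\quad\text{if }D^\star=D/2 .
\end{equation}

\subsection{A Larger Rank Is Not Enough}

One might hope that the rank is merely misprinted. However, the original construction \citep[Secs.~D.2--D.3]{galim} has two further problems. It filters a few coordinates per layer in place, and applies the target projection in the last layer. In \eqref{eq:layer}, though, $W$ multiplies only the module output, so it does not see the channels that the last layer prunes. In S6, moreover, overwriting a coordinate changes the selection signals of the channels still to be processed. Both problems lead to counterexamples with unrestricted projections.

\begin{proposition}[Failure of the Channel Budget for S4]\label{prop:s4}
Let $D=D^\star=L=2$ and $L^\star=H^\star=1$, so that $\ceil{DL^\star/L}=1$. There is an S4 target that no $(1,2)$-update of any frozen model represents on $[-1,1]^2$.
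\end{proposition}

\begin{proposition}[Failure of Pruning for S6 at Equal Width]\label{prop:s6}
Let $D=D^\star=H^\star\ge2$. There is a one-layer S6 target that no $(D-1,D)$-update of any frozen model, of any depth, represents on $[-1,1]^D$.
\end{proposition}

The proofs are in Secs.~\ref{app:s4} and~\ref{app:s6}. A correct guarantee with pruning must therefore concede more than rank. For S4 it can use more channels or a narrower target. For S6, no channel budget below $D$ works for all targets of full width.

\section{Expressive Power of Sparse Tuning with LoRA}\label{sec:positive}

\subsection{S4 and S6 with Spare Width}

Both problems above disappear if a layer writes its result next to its input instead of over it. Split the target's channels into $m$ blocks, with coordinate projections $P_1,\dots,P_m$. Then
\begin{equation}\label{eq:sum}
W^\star\cS^\star_t(X)=\sum_{i=1}^m W^\star P_i\,\cS^\star_t(X).
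\end{equation}
Each term involves only one block of channels and the matching columns of $W^\star$. One frozen layer can therefore compute it, and the residual stream adds up the terms.

\begin{theorem}[Expressive Power with Spare Width]\label{thm:wide}
Let $2D^\star\le D$, and put
\[
k=\left\lceil\frac{D^\star}{\floor{L/L^\star}}\right\rceil\le\left\lceil\frac{DL^\star}{L}\right\rceil .
\]
For every frozen S4 or S6 model and every target of the same type, some $(k,k)$-update represents the target on all of $\R^{D^\star}$.
\end{theorem}

The proof is in Sec.~\ref{app:wide}. It needs no bound on the inputs, no invertibility assumption, and no special treatment of the last layer. If in addition $D^\star\le\floor{L/L^\star}\ceil{L/L^\star}$, then $k\le\ceil{L/L^\star}$, so the originally claimed rank holds as well.

\subsection{S4 at Equal Width}

S4 channels do not share selection signals, so they can be processed in place. A first sweep over the blocks applies the filters together with a triangular factor of $W^\star$. A second sweep applies the remaining factor.

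\begin{theorem}[Expressive Power of S4 at Equal Width]\label{thm:equal}
Let $D^\star=D$, and put
\[
m=\max\left\{1,\left\lfloor\frac{L}{2L^\star}\right\rfloor\right\},\qquad
k=\left\lceil\frac Dm\right\rceil\le\left\lceil\frac{4DL^\star}{L}\right\rceil .
\]
For every frozen S4 model and every S4 target, some $(k,k)$-update represents the target on all of $\R^D$.
\end{theorem}

The proof is in Sec.~\ref{app:equal}. In both theorems, an S4 channel enters only through $\bar A$ and the products $C_h\bar B_h$. Hence $\bar B$ may stay frozen, as SDT-P prescribes, whenever its entries are nonzero. Comparing the two theorems with \eqref{eq:order} gives the following.

\begin{finding}
\textbf{Finding:} \textit{As $D$ grows with the depths and state sizes fixed, rank $DL^\star/L$ is necessary and sufficient up to an absolute constant. This holds for S4 at equal width when $L^\star\ge2$, and for S4 and S6 at half width when $L^\star\ge5$.}
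\end{finding}

\section{Discussion}

The qualitative message of \citet{galim} survives: a deeper frozen model needs fewer trained channels in each layer. The rank must follow the same rule as the channel count, and pruned S6 layers can need room to store their input. None of our results concerns the experiments in that paper.

\paragraph{Limitations \& Future Works.}
Our guarantees are weaker than the original claim in rank, and in either width or channel count. Sec.~\ref{sec:limits} shows that concessions of both kinds are needed when unselected channels are pruned, but we do not know the best constants. Three further qualifications apply.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item For S6, Theorem~\ref{thm:wide} writes $(2H^\star+R)D^\star$ entries of the selection matrices in each layer. SDT-P trains only the columns belonging to selected channels, and we do not prove the theorem under that restriction.
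\item Theorem~\ref{thm:equal} uses channels with $\bar A=0$. This value is allowed in the discretized parameterization and is attained by bilinear discretization, but it is only a limit under zero-order hold. Theorem~\ref{thm:wide} does not need it.
\item Proposition~\ref{prop:s6} uses $H^\star=D$. We leave open whether S6 has an equal-width guarantee when $H^\star$ is much smaller than $D$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Bao et~al.(2025)]{bao}
Z.~Bao, P.~Yu, H.~Jiang, and Q.~Li.
The effect of depth on the expressivity of deep linear state-space models.
arXiv:2506.19296, 2025.

\bibitem[Burckel et~al.(2014)]{burckel}
S.~Burckel, E.~Gioan, and E.~Thom\'e.
Computation with no memory, and rearrangeable multicast networks.
\emph{Discrete Mathematics and Theoretical Computer Science}, 2014. arXiv:1310.5380.

\bibitem[Galim et~al.(2025)]{galim}
K.~Galim, W.~Kang, Y.~Zeng, H.~I. Koo, and K.~Lee.
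Parameter-efficient fine-tuning of state space models.
In \emph{ICML}, PMLR 267:18096--18131, 2025. arXiv:2410.09016.

\bibitem[Giannou et~al.(2023)]{giannou}
A.~Giannou, S.~Rajput, and D.~Papailiopoulos.
The expressive power of tuning only the normalization layers.
In \emph{COLT}, 2023.

\bibitem[Gu and Dao(2023)]{mamba}
A.~Gu and T.~Dao.
Mamba: Linear-time sequence modeling with selective state spaces.
arXiv:2312.00752, 2023.

\bibitem[Gu et~al.(2022)]{s4}
A.~Gu, K.~Goel, and C.~R\'e.
Efficiently modeling long sequences with structured state spaces.
In \emph{ICLR}, 2022.

\bibitem[Hanin and Sellke(2017)]{hanin}
B.~Hanin and M.~Sellke.
Approximating continuous functions by ReLU nets of minimal width.
arXiv:1710.11278, 2017.

\bibitem[Hu et~al.(2022)]{lora}
E.~J. Hu, Y.~Shen, P.~Wallis, Z.~Allen-Zhu, Y.~Li, S.~Wang, L.~Wang, and W.~Chen.
LoRA: Low-rank adaptation of large language models.
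In \emph{ICLR}, 2022.

\bibitem[Kidger and Lyons(2020)]{kidger}
P.~Kidger and T.~Lyons.
Universal approximation with deep narrow networks.
In \emph{COLT}, 2020. arXiv:1905.08539.

\bibitem[Lu et~al.(2017)]{lu}
Z.~Lu, H.~Pu, F.~Wang, Z.~Hu, and L.~Wang.
The expressive power of neural networks: A view from the width.
In \emph{NeurIPS}, 2017.

\bibitem[Stier(2026)]{stier}
J.~Stier.
Trading width for depth: Exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures.
arXiv:2612.05557, 2026.

\bibitem[Zeng and Lee(2024)]{zeng}
Y.~Zeng and K.~Lee.
The expressive power of low-rank adaptation.
In \emph{ICLR}, 2024. arXiv:2310.17513.

\end{thebibliography}

\appendix

\section{Details of Sec.~\ref{sec:limits}: Limitations of the Original Guarantee}

We write $e_d$ for the $d$-th standard basis vector.

\subsection{Necessary Rank}\label{app:lower}

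\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n=D^\star-1$ and $p=L^\star n(n-1)$, and let $q$ be the right side of \eqref{eq:count}. We must show that $p\le q$.

\textbf{(A Family of Targets)}
Fix distinct numbers $a_{jd}\in(0,1)$ for $j\le L^\star$ and $d\le n$, and let $S_j(z)$ be the diagonal matrix with entries $1/(1-a_{jd}z)$. Let $V=(V_1,\dots,V_{L^\star})$ range over tuples of invertible $n\times n$ matrices with unit diagonal. These tuples form a nonempty open subset of $\R^p$.

Give target layer $j$ the projection $\diag(V_j,0)$ and the bias $e_{D^\star}$. For S4, give channel $d\le n$ the parameters $\bar A=a_{jd}$ and $\bar B=C=1$. For S6, take $A^{(d)}=\log a_{jd}$ and $W_B=W_C=e_{D^\star}^\top$, and make every step size $1$ by taking $\Wd=0$ and $\beta_\Delta=\log(\mathrm e-1)\one$. Fix the remaining parameters arbitrarily.

Consider inputs whose tokens all have last coordinate $1$. Every layer preserves this property. For either module type, the first $n$ coordinates are therefore transformed by
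\[
T(z)=V_{L^\star}S_{L^\star}(z)\cdots V_1S_1(z).
\]
Let $\Phi(V)$ list the first $nL^\star$ Taylor coefficients of $T$. Its entries are polynomials in $V$. They are outputs of the target on the $n$ sequences $((e_d,1),(0,1),\dots,(0,1))$ of length $nL^\star$.

\textbf{(The Outputs Determine the Target)}
The matrix $T(z)\prod_{j,d}(1-a_{jd}z)$ is a polynomial of degree less than $nL^\star$, so $\Phi(V)$ determines $T$. At $z=1/a_{L^\star d}$, all factors to the right of $S_{L^\star}$ are finite and invertible. The residue of $T$ there thus has rank one, and its column space is spanned by column $d$ of $V_{L^\star}$. The unit diagonal fixes the scale of that column. Hence $T$ determines $V_{L^\star}$. Cancelling $V_{L^\star}S_{L^\star}$ and repeating shows that $\Phi$ is injective.

The derivative of $\Phi$ has rank $p$ somewhere. Otherwise the constant rank theorem, applied near a point of maximal rank, would contradict injectivity. By the inverse function theorem, some $p$ coordinates of $\Phi$ therefore cover a nonempty open subset of $\R^p$.

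\textbf{(Counting the Updates)}
Each layer has at most $(3H+2R+1)D$ module parameters, $2D$ residual and bias parameters, and $2rD$ entries in its two LoRA factors. The last projection adds $D^2$, for a total of at most $q$. There are finitely many choices of paddings and of quantities to prune. For each choice, the $p$ selected outputs are smooth functions of the parameters. The open set above is thus covered by finitely many smooth images of $\R^q$. If $q<p$, each such image has Lebesgue measure zero, which is impossible.
\end{proof}

\subsection{The Channel Budget for S4}\label{app:s4}

\begin{proof}[Proof of Proposition~\ref{prop:s4}]
Let $a_1=1/2$ and $a_2=1/3$. Take the target with zero bias and transfer matrix
\[
T(z)=\begin{pmatrix}1&1\\1&1\end{pmatrix}\diag\left(\frac1{1-a_1z},\frac1{1-a_2z}\right).
\]
Suppose that a $(1,2)$-update represents it. Both models are affine in the input, so their linear parts agree. That is, $T=T_2T_1$, where $T_1,T_2$ are the transfer matrices of the updated layers.

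Let $d'$ be a channel pruned in the first layer, and let $d$ be the other channel. Then $T_1e_{d'}=\gamma e_{d'}$ and $(T_1)_{d'd}=b/(1-\alpha z)$ for some constants $\gamma,b,\alpha$. The column $Te_{d'}=\gamma T_2e_{d'}$ is not constant. Hence $\gamma\ne0$, and $d'$ is the active channel of the second layer. Channel $d$ is then pruned there, so $(T_2)_{d'd}=0$. It follows that
\[
\frac{1-a_{d'}z}{1-a_dz}=\frac{T_{d'd}}{T_{d'd'}}
=\frac{(T_2)_{d'd'}(T_1)_{d'd}}{(T_2)_{d'd'}\,\gamma}=\frac{b/\gamma}{1-\alpha z}.
\]
The left side has exactly one zero. The right side has no zero or vanishes identically, a contradiction.
\end{proof}

\subsection{Pruning for S6 at Equal Width}\label{app:s6}

\begin{proof}[Proof of Proposition~\ref{prop:s6}]
Take the target with $W^\star=W_B=W_C=I$, zero bias and all step sizes $1$. On sequences of one token it computes
\[
F(x)=\|x\|^2x,\qquad\text{with derivative}\qquad F'(x)=\|x\|^2I+2xx^\top .
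\]
This derivative is zero at the origin and invertible elsewhere. Suppose that $F=\phi_L\circ\dots\circ\phi_1$ near the origin, where the $\phi_l$ are the smooth one-token maps of the updated layers.

\textbf{(The First Singular Layer)}
In layer $l$, choose $\lambda\ne0$ orthogonal to the at most $D-1$ active columns of $W$. Then $\lambda^\top\phi_l$ is affine, so $\lambda^\top\phi_l'$ is constant. This constant is nonzero, since otherwise $F'$ would be singular everywhere near the origin. Thus $\phi_l'$ is never the zero matrix.

As $F'(0)=0$, there is a smallest $l$ for which $\phi=\phi_l\circ\dots\circ\phi_1$ has a singular derivative $K=\phi'(0)$. By minimality and the previous paragraph, $K\ne0$. Write $F=\psi\circ\phi$, and translate the intermediate coordinates so that $\phi(0)=0$. Put $M=\psi'(0)$, so that $MK=0$. Expand
\[
\phi(x)=Kx+Q(x)+O(\|x\|^3),
\]
with $Q$ homogeneous quadratic.

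\textbf{(Kernels and Images)}
For any unit vector $v\in\ker K$ we have $\phi(tv)=O(t^2)$, and so
\[
t^3v=F(tv)=M\phi(tv)+O(t^4).
\]
Dividing by $t^2$ and letting $t\to0$ gives $MQ(v)=0$. Dividing by $t^3$ instead gives $v\in\im M$. Thus $\ker K\subseteq\im M$, while $MK=0$ gives $\im K\subseteq\ker M$. By rank--nullity, both inclusions are equalities.

\textbf{(Contradiction)}
Fix a unit vector $v\in\ker K$. Since $Q(v)\in\ker M=\im K$, there is a $w$ with $Kw=Q(v)$. Along the curve $x(t)=tv-t^2w$ we then have $\phi(x(t))=O(t^3)$. Since $K\ne0$, there is a unit vector $\mu$ orthogonal to $\ker K=\im M$. From $\mu^\top M=0$ and the chain rule,
\[
\mu^\top F'(x(t))=\mu^\top\big(M+O(t^3)\big)\phi'(x(t))=O(t^3).
\]
But $\mu^\top v=0$, so the formula for $F'$ gives $\mu^\top F'(x(t))=t^2\mu^\top+O(t^3)$, a contradiction.
\end{proof}

\section{Details of Sec.~\ref{sec:positive}: Expressive Power of Sparse Tuning with LoRA}

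\subsection{S4 and S6 with Spare Width}\label{app:wide}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Let $m=\floor{L/L^\star}$. Since $2m\ge L/L^\star$, we have $D^\star/m\le DL^\star/L$, which is the stated bound on $k$. Split the target's channels into $m$ possibly empty blocks of size at most $k$, with coordinate projections $P_1,\dots,P_m$. Choose paddings $J,J'$ onto disjoint sets of coordinates.

Consider a target layer $Y$ given by $y_t=W^\star\cS^\star_t(X)+\beta^\star$. We configure $m$ frozen layers to send $JX$ to $J'Y$. In the $i$-th of them, make the following choices.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{(Module)} Activate only the channels at which $J$ places block $i$. Copy the corresponding target channels into them, using $H^\star$ states each and zeroing the rest. For S6, also set $\Wu=\Wu^\star J^\top$, set the first $H^\star$ rows of $W_B$ and $W_C$ to $W_B^\star J^\top$ and $W_C^\star J^\top$, and zero their other rows. On an input sequence $Z$, the module now outputs $JP_i\,\cS^\star_t(J^\top Z)$.
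\item \textbf{(Projection)} Overwrite the active columns so that $WJP_i=J'W^\star P_i$. This change has rank at most $k$.
\item \textbf{(Residual and Bias)} Take $u=\one$ and $\beta=0$ if $i<m$. Take $u=J'\one$ and $\beta=J'\beta^\star$ if $i=m$.
\end{itemize}
Since $J^\top J=I$ and $J^\top J'=0$, induction shows that after $i<m$ layers the token at time $t$ is
\[
Jx_t+J'W^\star(P_1+\dots+P_i)\,\cS^\star_t(X).
\]
Layer $m$ adds the last term of \eqref{eq:sum} and the bias, and its residual erases $Jx_t$. What remains is $J'y_t$.

Repeat this for each target layer, exchanging $J$ and $J'$ each time. This uses $mL^\star\le L$ layers, and the others are set to the identity.
\end{proof}

\subsection{S4 at Equal Width}\label{app:equal}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
The bound on $k$ follows from $4m\ge L/L^\star$. If $m=1$, then $k=D$, and we copy the target layer by layer. Otherwise $2mL^\star\le L$, so it suffices to realize each target layer with $2m$ frozen layers. Let that target layer have transfer matrix $W^\star S(z)$. Its bias goes into the last of the $2m$ layers, and the other biases are zero.

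Split $\{1,\dots,D\}$ into $m$ consecutive, possibly empty intervals of size at most $k$, with coordinate projections $P_1,\dots,P_m$. For any constant matrix $M$, each of
\begin{equation}\label{eq:gates}
I-P_i+MP_iS(z)\qquad\text{and}\qquad I-P_i+MP_i
\end{equation}
is the transfer matrix of a $(k,k)$-updated layer. Indeed, take $\diag(u)=I-P_i$, activate block $i$, and overwrite its columns of $W$ with those of $M$. For the first form, copy the target's channels. For the second, give each active channel one state with $\bar A=0$ and $C\bar B=1$. It remains to write $W^\star S(z)$ as a product of $2m$ factors of these forms.

\textbf{(Choosing a Basis)}
A QR factorization of $W^\star$ gives subspaces $0=V_0\subset V_1\subset\dots\subset V_D=\R^D$ with $\dim V_d=d$ and $W^\star e_d\in V_d$. We choose $g_D,\dots,g_1$, in this order, so that
\[
g_d\in V_d\setminus V_{d-1}\qquad\text{and}\qquad(e_1,\dots,e_{d-1},g_d,\dots,g_D)\text{ is a basis}.
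\]
Once $g_{d+1},\dots,g_D$ are chosen, $\spn(e_1,\dots,e_{d-1},g_{d+1},\dots,g_D)$ is a hyperplane. It does not contain $V_d$, because $V_d$ and $g_{d+1},\dots,g_D$ together span $\R^D$. A vector space is not the union of two proper subspaces, so some $g_d\in V_d$ avoids both this hyperplane and $V_{d-1}$.

Let $G$ have columns $g_1,\dots,g_D$. Its first $d$ columns span $V_d$, so $W^\star=GU$ with $U$ upper triangular.

\textbf{(First Sweep)}
Put $N_i=(US(z)-I)P_i$. Since $US(z)-I$ is upper triangular, $N_jN_i=0$ whenever $j>i$. Therefore
\[
(I+N_m)\cdots(I+N_1)=I+\sum_{i=1}^mN_i=US(z).
\]
Each factor $I+N_i=I-P_i+UP_iS(z)$ has the first form in \eqref{eq:gates}.

\textbf{(Second Sweep)}
Let $G_i$ be $G$ with the columns in its first $i$ blocks replaced by those of $I$. Then $G_0=G$ and $G_m=I$, and every $G_i$ is invertible by the choice of basis. The matrices $G_i$ and $G_{i-1}$ have the same columns outside block $i$, so $E_i=G_i^{-1}G_{i-1}$ has the second form in \eqref{eq:gates}. The product telescopes to $E_m\cdots E_1=G$.

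The two sweeps together give $GUS(z)=W^\star S(z)$, as required.
\end{proof}

\end{document}
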